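\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\cdom}{\mathit{cdom}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Is}{\mathit{Is}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\lo}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{On the limits of abstraction by convex-union\\ in safe \{P,T,A\}-Time Petri nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper measures what can be gained by merging state classes of safe Time Petri nets with closed intervals and strong semantics. Boucheneb and Barkaoui proved that, in \{P,A\}-Time Petri nets (\{P,A\}-TPN), the interleavings of $m$ concurrent transitions together reach a single contracted state class. They observed that translating a T-TPN into an A-TPN might cancel this advantage. We show that, in the worst case, it does so for every translation that has no dead tokens or arcs and preserves the untimed traces of maximal runs. We construct a T-TPN with $4k+2$ transitions and $O(k)$ firing sequences up to interleaving, such that the reachable states of any such translation cannot be grouped into fewer than $2^k$ state classes. The translation may have any size and may use silent transitions. For a T-TPN with $2m+2$ transitions the bound becomes $m!$. Both bounds are optimal for these nets up to a constant factor. We also determine the worst-case number of convex sets needed for the interleavings of $m$ concurrent transitions. It is $m$ for \{P,A\}-TPN without contraction, $m!$ for T-TPN, and $(n/m)^{\Theta(m)}$ for T-TPN with $n$ transitions and no self-loops, where $3m\le n\le m^2$.
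\end{abstract}

\section{Introduction}
Time Petri nets describe concurrent systems whose actions are subject to delays and deadlines. The time constraints are intervals attached to places (P-TPN), to transitions (T-TPN) or to input arcs (A-TPN). Under the strong semantics, time cannot pass beyond a deadline. Boyer and Roux \cite{BR08} have shown that A-TPN is then strictly more expressive than the two other models. Throughout this paper, nets are safe, intervals are closed and the semantics is strong.

The reachability analysis of these models relies on the state class graph (SCG) \cite{BD91} or on its contracted version (CSCG) \cite{BRk07}. A node of these graphs consists of a marking and a convex domain, stored as a Difference Bound Matrix (DBM). Different orders of the same concurrent transitions usually produce different nodes. The abstraction by convex-union counters this explosion by merging nodes whenever the union of their domains is again a DBM \cite{HB08}.

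Ben Salah, Bozga and Maler \cite{BBM06} proved that, in a network of timed automata, the union over all interleavings of a sequence is always convex. This union can be computed through the local-time semantics \cite{GHSW19}. Boucheneb and Barkaoui \cite{BB10} established convexity for sets of concurrent transitions in the CSCG of \{P,A\}-TPN. Convexity fails in the SCG of these models \cite{BB10}. It also fails in the CSCG of T-TPN, where sufficient conditions are known \cite{BB09,BB13}, and where the valid timings of a process are described by alternative systems of inequalities \cite{AL00}. Since A-TPN is both more expressive and better behaved, one may try to translate a T-TPN before analysing it. The conclusion of \cite{BB10} warns that the places and transitions added by the translation of \cite{BR08} might consume the gain. This leaves open how large the failures of convexity can be, and whether a better translation would avoid them.

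This paper gives the following answers.
\begin{itemize}
\item In the SCG of \{P,A\}-TPN, the union over the interleavings of $m$ transitions needs at most $m$ DBMs, and sometimes exactly $m$ (Theorem~\ref{th:pa}).
\item In the CSCG of a T-TPN with only $2m+2$ transitions, it may need $m!$ convex sets, one per interleaving (Theorem~\ref{th:fact}). Without self-loops, $\binom{n-1}{m-1}^2<4^n$ DBMs suffice for $m$ concurrent transitions in a net with $n$ transitions. For $3m\le n\le m^2$, this is optimal up to a constant factor in the exponent (Theorem~\ref{th:pure}).
\item The main result concerns translations that have no dead tokens or arcs and preserve the untimed traces of maximal runs. For $r\ge2$ and $k\ge1$, we give a T-TPN with $2rk+2$ transitions and at most $3k2^r$ firing sequences up to interleaving. Every convex-union abstraction of every such translation has at least $(r!)^k$ classes. The plain CSCG of the T-TPN has at most $18(r!)^k$ classes, so translating and merging together gain at most a factor $18$ (Theorem~\ref{th:main}).
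\end{itemize}
Earlier work on translations deals with expressiveness \cite{BR08}, with the size of the resulting model \cite{BHR06}, or with the preservation of concurrency \cite{BCH10}. To our knowledge, no previous result bounds from below the merged state class graphs of all the translations of a net. The key point is a property of state classes in such translations: if the future trace of each state of a class is determined, then it is the same for all of them. We prove a stronger form of this property in Proposition~\ref{pr:conn}.

Section~2 presents the three models and their state classes, and treats \{P,A\}-TPN. Section~3 is about interleaving in T-TPN. Section~4 proves the lower bound for translations, and Section~5 concludes.

\section{\{P,T,A\}-Time Petri Nets}

\subsection{Definition and behavior}
A net is a tuple $(P,T,\Pre,\Post,M_0,\Is)$. The sets $P$ and $T$ of places and transitions are finite, $\Pre(t)\neq\emptyset$ and $\Post(t)$ are subsets of $P$, and $M_0\subseteq P$ is the initial marking. A transition $t$ is enabled in $M$ iff $\Pre(t)\subseteq M$. Its firing leads to $M'=(M-\Pre(t))\cup\Post(t)$. It has a \emph{self-loop} iff $\Pre(t)\cap\Post(t)\ne\emptyset$. Nets are safe: no run puts a second token in a place.

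To treat the three models together, we call \emph{timers} the objects that carry intervals. The table gives the set $V(M)$ of timers running in a marking $M$, and the set $V(t)$ of timers that a transition $t$ waits for.
\begin{center}
\begin{tabular}{l|l|l|l}
 & timers & $V(M)$ & $V(t)$\\ \hline
P-TPN & places & $M$ & $\Pre(t)$\\
A-TPN & input arcs & arcs leaving a place of $M$ & $\Pre(t)\times\{t\}$\\
T-TPN & transitions & transitions enabled in $M$ & $\{t\}$
\end{tabular}
\end{center}
Each timer $v$ has a nonempty closed static interval $\Is(v)$. Its bounds $\lo\Is(v)$ and $\up\Is(v)$ are nonnegative rationals, except that the upper one may be $\infty$. When $t$ leads from $M$ to $M'$, the timers of $V(M-\Pre(t))$ are \emph{persistent}. The other timers of $V(M)$, which include those of $V(t)$, are \emph{stopped}. The other timers of $V(M')$ are \emph{started}. For T-TPN this is the usual rule of \cite{BD91}.

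A state is a pair $s=(M,I)$, where $I$ gives a nonempty closed interval of nonnegative reals to each timer of $V(M)$. The initial state $s_0$ has marking $M_0$ and static intervals. An enabled transition $t$ can fire from $s$ after a delay $d\ge0$ iff
\[
\lo I(v)\le d \ \text{ for all } v\in V(t),\qquad d\le\up I(v)\ \text{ for all } v\in V(M).
\]
In the resulting state, a persistent timer has the interval $[\max(0,\lo I(v)-d),\up I(v)-d]$ and a started timer has its static interval. We say that $t$ is \emph{firable} from $s$ if it can fire after some delay. A run is a finite or infinite sequence of such firings, and the \emph{date} of a firing is the sum of the delays up to it. A run is \emph{maximal} iff it is infinite or ends in a state from which nothing is firable. The reachable states are $s_0$ and the states that result from the firings of runs starting in $s_0$.

A state is \emph{locked} iff some transition is enabled but none is firable. In a \{P,A\}-TPN, a locked state leads to the death of a token or an arc, which \cite{BB10} regards as a modelling flaw and detects by a special transition $\mathit{Err}$. So a net without dead tokens or arcs has no reachable locked state. We only consider firings of transitions of $T$. A state of a T-TPN is never locked, since an enabled transition with the least lower bound is firable.

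\subsection{The SCG and CSCG}
The \emph{box} of a state $s=(M,I)$ is $B(s)=\prod_{v\in V(M)}I(v)$. For a set $S$ of states with the same marking, the \emph{domain} and the \emph{contracted domain} are
\[
\dom(S)=\bigcup_{s\in S}B(s),\qquad \cdom(S)=\{x+(c,\dots,c)\mid x\in\dom(S),\ c\in\mathbb R\}.
\]
We use the word DBM also for the set of solutions of a conjunction of constraints $x_v\le c$, $-x_v\le c$ and $x_v-x_w\le c$. Constraints of the last kind are called \emph{triangular}. Eliminating a variable from a conjunction of triangular constraints gives another such conjunction.

A nonempty set $S$ is an \emph{SCG class} iff $\dom(S)$ is a DBM. It is a \emph{CSCG class} iff $\cdom(S)$ is defined by a conjunction of triangular constraints. Every SCG class, in particular $\{s_0\}$, is a CSCG class: its contracted domain is given by the triangular constraints of its canonical DBM, as in \cite{BRk07,BB10}. For $\omega\in T^*$, we write $\suc(S,\omega)$ for the set of states reached from $S$ by runs that fire $\omega$. The sequence $\omega$ is firable from $S$ iff this set is nonempty.

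The next proposition restates the classical firing rule \cite{BD91,BB10}. If a timer is started several times along a sequence, each activation counts as a separate timer.

\begin{proposition}\label{pr:fire}
Let $S$ be a set of states with marking $M$. Let $\omega=t_1\dots t_m$, $m\ge1$, be a sequence that can be fired from $M$ when time is ignored. Let $\varphi(\omega)$ be the following system, with a variable $\theta_f$ for each $f\in[1,m]$ and a variable $x_v$ for each timer:
\begin{enumerate}
\item[(a)] $(x_v)_{v\in V(M)}\in\cdom(S)$;
\item[(b)] $x_v-\theta_f\in\Is(v)$ if $t_f$ starts $v$;
\item[(c)] $x_v=\theta_f$ if $t_f$ waits for $v$;
\item[(d)] $\theta_f\le x_v$ if $v$ is running just before $t_f$ fires.
\end{enumerate}
Every solution satisfies $\theta_1\le\dots\le\theta_m$. With $v$ ranging over the timers running after $\omega$, the vectors $(x_v)$ given by the solutions form $\cdom(\suc(S,\omega))$, and the vectors $(x_v-\theta_m)$ form $\dom(\suc(S,\omega))$.
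\end{proposition}

\begin{proof}
The system is invariant under adding a constant to all variables. Let $m=1$. A solution can be shifted so that $(x_v)_{v\in V(M)}\in B(s)$ for some $s=(M,I)\in S$. By (c) and (d), $t_1$ can fire from $s$ after the delay $\theta_1$. By (b) and (d), the vector $(x_v-\theta_1)$ lies in the box of the resulting state.

Conversely, let $t_1$ lead from $s=(M,I)\in S$ to $s'$ after a delay $d$, and let $y\in B(s')$. Put $\theta_1=d$, put $x_v=y_v+d$ for persistent and started timers, and put $x_v=\max(d,\lo I(v))$ for stopped timers. This is a solution.

The description for general $m$ follows by induction. Finally, $\theta_{f+1}=x_v$ for some timer $v$ running just after $t_f$, and $\theta_f\le x_v$ by (b) or (d).
\end{proof}

We shall also need a consequence of the well-known closure of DBMs under coordinatewise minimum.

\begin{proposition}\label{pr:common}
Let $S$ be a CSCG class from which some transition is firable. There are a state $s\in S$ and a delay $d$ such that every transition firable from $S$ can fire from $s$ after the delay $d$.
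\end{proposition}

\begin{proof}
For each firable $t$, Proposition~\ref{pr:fire} gives, after a shift, a vector $x^t\in\cdom(S)$ that is nonnegative and vanishes on $V(t)$. Let $x$ be the coordinatewise minimum of these vectors. Consider a constraint $x_v-x_w\le c$ of $\cdom(S)$, and choose $t$ with $x_w=x^t_w$. Then $x_v-x_w\le x^t_v-x^t_w\le c$. Hence $x\in\cdom(S)$, that is, $x+(d,\dots,d)\in B(s)$ for some $s\in S$ and some $d$. All coordinates of this vector are at least $d$, and they equal $d$ on $V(t)$ for each firable $t$. So $d\ge0$, and each such $t$ can fire from $s$ after the delay $d$.
\end{proof}

A \emph{convex-union abstraction} of a net is a family of CSCG classes whose union is the set of reachable states. This covers every graph obtained from the SCG or the CSCG by merging nodes by inclusion or by convex union, in any order, on the fly or afterwards. Indeed, the contracted domain of each node of such a graph is that of a set of reachable states, and each successor of a node is included in a node. Attach to each node all the reachable states that have its marking and whose box lies in its contracted domain. This gives one CSCG class per node. By Proposition~\ref{pr:fire} and induction on runs, every reachable state is attached to some node.

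\subsection{Interleaving in the state class graphs of \{P,A\}-TPN}
Two transitions $t$ and $u$ are \emph{independent} iff $\Pre(t)\cup\Post(t)$ and $\Pre(u)\cup\Post(u)$ are disjoint. The \emph{commutation class} $[\omega]$ of a sequence is the set of its interleavings, that is, of the sequences obtained by repeatedly swapping adjacent independent transitions. The commutation classes \emph{of a net} are those that contain a sequence firable from $s_0$. For a set $\Omega$ of sequences, we put $\suc(S,\Omega)=\bigcup_{\omega\in\Omega}\suc(S,\omega)$.

Let $S$ be a CSCG class of reachable states. A \emph{step} from $S$ is a set $T_m=\{t_1,\dots,t_m\}$ of transitions that are firable from $S$ and have disjoint presets. This is the setting of \cite{BB10}. By Proposition~\ref{pr:common}, these transitions can be fired at the same date in any order. By safety they are therefore pairwise independent, and the set $\Omega(T_m)$ of their $m!$ orders is a commutation class.

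The first assertion below is the result of \cite{BB10}, extended from steps to commutation classes by the argument of \cite{BBM06,BB10}. We include its proof because the second assertion and Section~4 use it.

\begin{theorem}\label{th:pa}
Let $S$ be a CSCG class of reachable states of a P-TPN or an A-TPN, and let $\omega$ be a sequence of $m\ge1$ transitions firable from $S$.
\begin{enumerate}
\item The set $\suc(S,[\omega])$ is a CSCG class.
\item Its uncontracted domain is a union of at most $m$ DBMs.
\end{enumerate}
In both models and for every $m$, there is a net with a step $T_m$ from $\{s_0\}$ such that the uncontracted domain of $\suc(\{s_0\},\Omega(T_m))$ is not a union of fewer than $m$ convex sets.
\end{theorem}

\begin{proof}
Let $\omega=t_1\dots t_m$, and let each occurrence $t_f$ keep its variable $\theta_f$ in all members of $[\omega]$. The occurrences that touch a given place come in the same order in all members. So each token is created and consumed by the same occurrences. In a \{P,A\}-TPN a timer belongs to one token, and therefore (a), (b) and (c) are the same for all members. Let $\psi$ consist of (a), (b), (c) and the following constraints:
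\begin{itemize}
\item $\theta_f\le\theta_h$ if $f<h$ and $t_f,t_h$ are not independent;
\item $\theta_f\le x_v$ if $t_f$ stops $v$;\footnote{For A-TPN, this includes the arcs from an input place of $t_f$ to other transitions. These constraints must be added to the formula displayed in Theorem~2 of \cite{BB10}. Its convexity claim is not affected.}
\item $\theta_f\le x_v$ for all $f$, if $v$ is never stopped.
\end{itemize}
Let $\omega'\in[\omega]$. In a solution of $\varphi(\omega')$, the dates are nondecreasing along $\omega'$. Together with (b) and (d), this gives $\psi$. Conversely, given a solution of $\psi$, sort the occurrences by date and break ties by index. The order of dependent occurrences is kept, so the result $\omega'$ belongs to $[\omega]$. A timer running just before $t_f$ in $\omega'$ is either never stopped, or stopped at a date at least $\theta_f$. So (d) holds for $\omega'$.

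Thus $\psi$ is the disjunction of the systems $\varphi(\omega')$. It is a conjunction of triangular constraints, which proves 1. The uncontracted domain consists of the vectors $(x_v-\max_h\theta_h)$. For each $f$, the solutions of $\psi\wedge\bigwedge_h\theta_h\le\theta_f$ contribute one DBM, which proves 2.

For the lower bound, take $m$ disjoint chains $a_f\to t_f\to q_f\to t'_f$ with the places $a_f$ marked. Give the interval $[0,1]$ to $a_f$ and the interval $[1,1]$ to $q_f$, or to their output arcs. The transitions $t_f$ can fire at arbitrary dates in $[0,1]$, so the domain reached is $\{y\in[0,1]^m\mid\max_f y_f=1\}$. It contains the $m$ unit vectors, but not the midpoint of any two of them.
\end{proof}

In particular, a \{P,A\}-TPN with $K$ commutation classes has a convex-union abstraction with at most $K$ classes. This is the advantage that one would like to transfer to T-TPN.

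\section{T-Time Petri Nets}

\subsection{A net that records a firing order}
Let $r\ge2$, $k\ge1$ and $m=rk$. Cut $\{1,\dots,m\}$ into $k$ consecutive \emph{blocks} of $r$ integers. The T-TPN $N_{r,k}$ has a place $p_0$ and places $a_f,p_f,q_f$ for $f\in[1,m]$. All places except the $q_f$ are initially marked. Its $2m+2$ transitions are as follows.
\begin{center}
\begin{tabular}{l|l|l|l}
transition & $\Pre$ & $\Post$ & $\Is$\\ \hline
$t_f$, for $f$ in the $j$-th block & $\{a_f,p_f\}$ & $\{q_f,p_f\}$ & $[(j-1)r+1,\ jr]$\\
$t'_f$ & $\{q_f,p_f\}$ & $\emptyset$ & $[m+1,\ m+1]$\\
$g$ & $\{p_0\}$ & $\emptyset$ & $[m+1,\ m+1]$\\
$z$ & $\{p_0,p_1,\dots,p_m\}$ & $\emptyset$ & $[1,1]$
\end{tabular}
\end{center}
The net is safe, and each transition fires at most once. The transition $z$ is a watchdog. Each $t_f$ restarts its timer, and its firing disables every transition.

For example, in $N_{2,1}$ the transition $g$ fires only if $t_1$ and $t_2$ have fired at the dates $1$ and $2$, in either order. Then $t'_1$ and $t'_2$ repeat this order at the dates $4$ and $5$.

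In general, let $\Pi$ be the set of the $(r!)^k$ permutations of $\{1,\dots,m\}$ that map each block to itself. For $\pi\in\Pi$, put
\[
\sigma_\pi=t_{\pi(1)}\dots t_{\pi(m)},\qquad \sigma'_\pi=t'_{\pi(1)}\dots t'_{\pi(m)}.
\]
Let $L_{r,k}$ be the set of firing sequences of the maximal runs from $s_0$.

\begin{proposition}\label{pr:net}
The net $N_{r,k}$ has the following properties.
\begin{enumerate}
\item For each $\pi\in\Pi$, the sequence $\sigma_\pi\,g\,\sigma'_\pi$ belongs to $L_{r,k}$, and its only run has the dates $1,2,\dots,2m+1$. Every other word of $L_{r,k}$ consists of some transitions $t_f$ followed by $z$.
\item The net has at most $3k2^r$ commutation classes.
\item Its SCG and its CSCG have at most $18(r!)^k$ nodes.
\end{enumerate}
\end{proposition}

\begin{proof}
1. In a maximal run, exactly one of $g$ and $z$ fires, at a date at most $m+1$. No $t'_f$ can fire before the date $m+2$, so only transitions $t_f$ precede this firing. If $z$ fires, the run ends.

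Suppose that $g$ fires. Its date is $m+1$, so all the $t_f$ have fired before it. The watchdog bounds each of the first $m+1$ delays by $1$. Since their sum is $m+1$, they all equal $1$. Let $t_{\pi(i)}$ be the transition fired at the date $i$. Then $i\in\Is(t_{\pi(i)})$, which means that $\pi\in\Pi$. After $g$, only the $t'_f$ are enabled, and $t'_{\pi(i)}$ must fire at the date $m+1+i$. Conversely, for every $\pi\in\Pi$ these dates respect all the bounds.

2. The upper bound of a block is smaller than the lower bound of the next one. So, in every run, a block is completed before the next one begins. Every firable sequence therefore has one of the three forms $w$, $wz$ and $\sigma_\pi g w'$, where $w$ is a prefix of some $\sigma_\pi$ and $w'$ is a prefix of $\sigma'_\pi$. The $t_f$ are pairwise independent, and so are the $t'_f$. Hence the commutation class depends only on the form and on the set of letters of $w$ or $w'$. There are $1+k(2^r-1)\le k2^r$ such sets.

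3. The number of prefixes of the words $\sigma_\pi$ is
\[
1+\sum_{j=0}^{k-1}(r!)^j\sum_{i=1}^{r}\frac{r!}{(r-i)!}\ \le\ 1+\mathrm e\sum_{j=1}^k(r!)^j\ \le\ 1+2\mathrm e\,(r!)^k\ \le\ 6(r!)^k .
\]
So the first two forms give at most $12(r!)^k$ nodes. After $\sigma_\pi gw'$ the state is unique: the $i$-th remaining letter of $\sigma'_\pi$ has the interval $[i,i]$. This state depends only on the remaining suffix. By symmetry there are as many suffixes as prefixes.
\end{proof}

\subsection{Interleaving in the CSCG of T-TPN}
By Proposition~\ref{pr:fire}, each interleaving of a step gives one DBM, so $m!$ DBMs always suffice. This bound is attained by a net with $O(m)$ places, transitions and arcs.

\begin{theorem}\label{th:fact}
For $m\ge2$, the set $T_m=\{t_1,\dots,t_m\}$ is a step from the initial class of $N_{m,1}$. Neither the domain nor the contracted domain of $\suc(\{s_0\},\Omega(T_m))$ is a union of fewer than $m!$ convex sets.
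\end{theorem}

\begin{proof}
Each $t_f$ can fire at the date $1$, and the presets are disjoint, so $T_m$ is a step. A decomposition of the domain into convex sets gives one of the contracted domain, so it suffices to treat the latter.

Let $\Theta\subseteq\mathbb R^m$ be the set of vectors of dates at which $t_1,\dots,t_m$ can fire, in any order. After such a run, $t'_f$ is due at the date $\theta_f+m+1$ and $g$ at the date $m+1$. So the linear map $x\mapsto(x_{t'_f}-x_g)_{f}$ sends the contracted domain onto $\Theta$. It remains to show that $\Theta$ needs $m!$ convex sets.

Because of the watchdog, the $i$-th smallest coordinate of any $\theta\in\Theta$ is at most $i$. Hence $\sum_f\theta_f\le m(m+1)/2$, with equality only if $\theta$ is a permutation of $(1,\dots,m)$. All $m!$ permutations belong to $\Theta$, by Proposition~\ref{pr:net}. The midpoint of two distinct permutations has the same sum and a strictly smaller Euclidean norm. It is therefore not a permutation, and lies outside $\Theta$. So a convex subset of $\Theta$ contains at most one permutation.
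\end{proof}

\subsection{Interleaving without self-loops}
Without self-loops, factorial growth is impossible in a net with a linear number of transitions, however large the presets are. The reason is the following count. It is the classical observation that the vertices of a Minkowski sum of $j$ faces of a simplex are lattice points of the simplex dilated by $j$ (see \cite{Pos09}).

\begin{proposition}\label{pr:count}
Let $A_1,\dots,A_j$ be nonempty subsets of $\{1,\dots,m\}$. For each total order on $\{1,\dots,m\}$, form the tuple of the last elements of $A_1,\dots,A_j$. At most $\binom{m+j-1}{m-1}$ distinct tuples arise. The same holds for first elements.
\end{proposition}

\begin{proof}
Let $(\alpha_i)$ and $(\beta_i)$ be two such tuples that are equal as multisets. Let $\rho$ be the rank function of an order that yields $(\alpha_i)$. Then $\rho(\beta_i)\le\rho(\alpha_i)$ for all $i$, and $\sum_i\rho(\beta_i)=\sum_i\rho(\alpha_i)$. So the tuples are equal. There are $\binom{m+j-1}{m-1}$ multisets of size $j$. For first elements, reverse the orders.
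\end{proof}

\begin{theorem}\label{th:pure}
Let $S$ be a CSCG class of reachable states of a T-TPN with $n$ transitions, and let $T_m$ be a step from $S$ whose transitions have no self-loop. Then $\cdom(\suc(S,\Omega(T_m)))$ is a union of at most
\[
\binom{n-1}{m-1}^2\le\Big(\frac{\mathrm e\,n}{m}\Big)^{2m}
\]
DBMs. Conversely, if $3m\le n\le m^2$, there is a T-TPN with at most $n$ transitions, without self-loops or conflicts, and a step $T_m$ from its initial class, for which at least $\lfloor n/m\rfloor^{m/4}$ convex sets are needed.
\end{theorem}

\begin{proof}
Let $M$ be the marking of $S$. By safety, each $\Post(t_f)$ is disjoint from $M$. Let $W$ be the set of transitions $u$ with $\Pre(u)\subseteq M\cup\bigcup_f\Post(t_f)$. No other transition is enabled during the step. For $u\in W$, put
\[
A_u=\{f\mid\Post(t_f)\cap\Pre(u)\ne\emptyset\},\qquad C_u=\{f\mid\Pre(t_f)\cap\Pre(u)\neq\emptyset\}.
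\]
During the step, $u$ is enabled iff all transitions indexed by $A_u$ have fired and none indexed by $C_u$ has. So its timer has at most one activation. It runs initially iff $A_u=\emptyset$, and runs at the end iff $C_u=\emptyset$. Let $\chi$ consist of (a), the equations $x_{t_f}=\theta_f$, and the following constraints for $u\in W$:
\begin{align*}
&x_u-\max_{f\in A_u}\theta_f\in\Is(u) &&\text{if } A_u\ne\emptyset,\\
&\min_{f\in C_u}\theta_f\le x_u &&\text{if } C_u\neq\emptyset,\\
&\theta_f\le x_u\ \text{ for all } f &&\text{if } C_u=\emptyset.
\end{align*}

Suppose that $\theta$ is nondecreasing along $\omega\in\Omega(T_m)$. If $u$ is enabled at some point of $\omega$, its constraints above are equivalent to its constraints (b) and (d) in $\varphi(\omega)$. If $u$ is never enabled, then $A_u$ and $C_u$ are nonempty, and the first element of $C_u$ does not come after the last element of $A_u$. In this case $\min_{C_u}\theta\le\max_{A_u}\theta$, so the constraints of $u$ can always be met by a choice of $x_u$. Every $\theta$ is nondecreasing along some $\omega$. By Proposition~\ref{pr:fire}, $\cdom(\suc(S,\Omega(T_m)))$ is therefore the projection of the solutions of $\chi$ on the variables $x_u$ with $C_u=\emptyset$.

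Define the \emph{pattern} of $\omega$ as the list of the last elements of the nonempty $A_u$ and the first elements of the nonempty $C_u$, for $u\in W-T_m$. There is nothing to choose for $u=t_f$, since $A_{t_f}=\emptyset$ and $C_{t_f}=\{f\}$. By Proposition~\ref{pr:count} with $j\le n-m$, there are at most $\binom{n-1}{m-1}^2$ patterns. For each pattern, add to $\chi$ the triangular constraints saying that the listed elements attain the maxima and minima. Each maximum and minimum can then be replaced by a single variable, which gives a conjunction of triangular constraints. Every solution of $\chi$ satisfies one of these conjunctions. Their projections are the required DBMs.

For the lower bound, let $r=\lfloor n/m\rfloor$, so that $3\le r\le m$. Choose $\lfloor m/r\rfloor$ disjoint groups of $r$ indices in $\{1,\dots,m\}$. The net has the following transitions, no two of which share an input place:
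\begin{itemize}
\item for each $f$, a transition $t_f$ with interval $[0,1]$ and one initially marked input place;
\item for each $f$, a transition $t'_f$ with interval $[1,1]$ and one input place, filled by $t_f$;
\item for each pair $\{f,h\}$ within a group, a transition $u_{fh}$ with interval $[1,1]$ and two input places, filled by $t_f$ and $t_h$ respectively.
\end{itemize}
There are at most $2m+m(r-1)/2\le mr\le n$ transitions. The $t_f$ can fire at arbitrary dates $\theta\in[0,1]^m$. In the contracted domain reached, we have $x_{t'_f}-x_{t'_h}=\theta_f-\theta_h$ and $x_{u_{fh}}=\max(x_{t'_f},x_{t'_h})$.

For each way of strictly ordering the dates within every group, pick one point of this domain. Two of these points order some pair $\{f,h\}$ oppositely. Their midpoint then satisfies $x_{u_{fh}}>\max(x_{t'_f},x_{t'_h})$, so it lies outside the domain. The number of convex sets needed is thus at least $(r!)^{\lfloor m/r\rfloor}\ge(r^{r/2})^{m/(2r)}=r^{m/4}$.
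\end{proof}

\section{Translations of T-Time Petri Nets}
The bounds of Section~3 depend on the variables used to describe states. Another net with the same behavior may use quite different ones. For example, it could try to record the order of $t_1$ and $t_2$ in $N_{2,1}$ by a token whose interval is $[0,1]$ in one case and $[1,2]$ in the other. The union of these intervals is convex, so no argument about midpoints applies. We need a property of state classes that refers only to behavior.

\subsection{The traces of a state class}
A \emph{labelled net} is a P-TPN, T-TPN or A-TPN with a map $\lambda$ that gives each transition either a letter or the empty word $\varepsilon$. The transition is \emph{visible} in the first case and \emph{silent} in the second. Several transitions may carry the same letter. The \emph{trace} of a run is the concatenation of its labels. Let $\Tr(s)$ be the set of traces of the maximal runs from $s$. It is nonempty, since every run extends to a maximal one. Put $\Tr(S)=\bigcup_{s\in S}\Tr(s)$.

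Two words are \emph{adjacent in $S$} iff they belong to $\Tr(s)$ for one and the same $s\in S$. A set of words is \emph{connected in $S$} iff any two of its words are joined by a finite chain of words adjacent in $S$. A set of words is \emph{prefix-free} iff none of them is a proper prefix of another.

The proof below resembles the bivalence argument of Fischer, Lynch and Paterson \cite{FLP85}, with Proposition~\ref{pr:common} linking the different successors of a class. It also uses the classical rounding of dates to integers \cite{Pop91,HMP92}.

\begin{proposition}\label{pr:conn}
Consider a labelled net with no reachable locked state, such that $\Tr(s_0)$ is a prefix-free set of finite words. For every CSCG class $S$ of reachable states, $\Tr(S)$ is connected in $S$.
\end{proposition}

\begin{proof}
We first bound the length of the firable sequences that end with a visible transition. Change the time unit so that all finite static bounds are integers. The finite bounds in a reachable state do not exceed the largest finite static bound. So the number $K$ of reachable states whose finite bounds are all integers is finite.

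Let $\omega=t_1\dots t_n$ be firable from $s_0$, with $t_n$ visible. The dates of the runs that fire $\omega$ are the solutions of $0=\theta_0\le\theta_1\le\dots\le\theta_n$ and of the constraints
\[
\theta_f-\theta_h\ge\lo\Is(v)\ \text{ if $t_f$ waits for $v$},\qquad \theta_f-\theta_h\le\up\Is(v)\ \text{ if $v$ runs just before $t_f$}.
\]
Here $h$ is the position at which $v$ was started, with $h=0$ for the initial timers. These constraints are non-strict and have integer constants, so rounding all dates down gives another solution. In the corresponding run, all finite bounds are integers.

Suppose that $n>K$. Then two of the $n$ states that precede a firing in this run coincide. Repeating forever the part between them gives a maximal run from $s_0$. If this part contains a visible transition, the trace of the new run is infinite. Otherwise it is a proper prefix of $\lambda(\omega)$, which is itself a prefix of a word of $\Tr(s_0)$. Both cases contradict the hypothesis. Hence $n\le K$.

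Let $\ell(S)$ be the greatest length of a sequence firable from $S$ that ends with a visible transition, and $\ell(S)=0$ if there is none. Since the states of $S$ are reachable, $\ell(S)\le K$. We argue by induction on $\ell(S)$. If $\ell(S)=0$, then $\Tr(S)=\{\varepsilon\}$.

Let $\ell(S)>0$, and let $F\neq\emptyset$ be the set of transitions firable from $S$. The common marking of $S$ enables a transition, and no state of $S$ is locked. So every maximal run from a state of $S$ begins with a firing, and
\[
\Tr(S)=\bigcup_{t\in F}X_t,\qquad\text{where } X_t=\lambda(t)\,\Tr(\suc(S,t)).
\]

Fix $t\in F$. The set $\suc(S,t)$ is a CSCG class by Proposition~\ref{pr:fire}, and $\ell(\suc(S,t))<\ell(S)$. By induction, its traces are connected in $\suc(S,t)$. Each $s'\in\suc(S,t)$ has a predecessor $s\in S$, for which $\lambda(t)\Tr(s')\subseteq\Tr(s)$. So prefixing by $\lambda(t)$ turns words adjacent in $\suc(S,t)$ into words adjacent in $S$. Hence $X_t$ is connected in $S$.

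Finally, Proposition~\ref{pr:common} gives a state $s^*\in S$ from which all transitions of $F$ are firable. The set $\Tr(s^*)$ meets every $X_t$, and its words are pairwise adjacent in $S$. So the union of the $X_t$ is connected in $S$.
\end{proof}

\subsection{Abstraction by convex-union of a translation}
A \emph{translation} of a T-TPN $N$ is a labelled safe P-TPN, T-TPN or A-TPN with closed intervals such that:
\begin{enumerate}
\item it has no reachable locked state, which is the case if no token or arc ever dies;
\item the traces of its maximal runs from the initial state, infinite runs included, are exactly the firing sequences of the maximal runs of $N$.
\end{enumerate}
There is no condition on its size, on its structure or on the dates of its firings. For instance, the second condition holds for every net that is weakly timed bisimilar to $N_{r,k}$ and has no run ending in an infinite sequence of silent firings. The net $N_{r,k}$ is a translation of itself. It also has a translation in each of the three models, since the tree of its firable sequences can be read as a net with one token.

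The last step is a fooling set argument, as for nondeterministic automata \cite{GS96}. That argument alone separates states. Proposition~\ref{pr:conn} is what allows it to separate classes.

\begin{theorem}\label{th:main}
Let $r\ge2$ and $k\ge1$. The T-TPN $N_{r,k}$ has $2rk+2$ transitions, at most $3k2^r$ commutation classes and a CSCG with at most $18(r!)^k$ nodes. For every translation $\mathcal A$ of $N_{r,k}$:
\begin{enumerate}
\item every convex-union abstraction of $\mathcal A$ has at least $(r!)^k$ classes;
\item if $\mathcal A$ is a P-TPN or an A-TPN, it has at least $(r!)^k$ commutation classes.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims about $N_{r,k}$ are those of Proposition~\ref{pr:net}. That proposition also shows that $L_{r,k}$ is a prefix-free set of finite words. So Proposition~\ref{pr:conn} applies to $\mathcal A$.

For each $\pi\in\Pi$, choose a maximal run of $\mathcal A$ with trace $\sigma_\pi g\sigma'_\pi$. Let $s_\pi$ be its state just after the firing labelled $g$. Then $\sigma'_\pi\in\Tr(s_\pi)$.

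Let $s$ be any reachable state of $\mathcal A$ with $\sigma'_\pi\in\Tr(s)$, and let $w$ be the trace of a run from the initial state to $s$. Then $w\sigma'_\pi\in L_{r,k}$, which forces $w=\sigma_\pi g$ by Proposition~\ref{pr:net}. Every $w'\in\Tr(s)$ now satisfies $\sigma_\pi gw'\in L_{r,k}$, which forces $w'=\sigma'_\pi$. So, in any set of reachable states, $\sigma'_\pi$ is adjacent to no other word.

Let $S$ be a class of the abstraction that contains $s_\pi$. The set $\Tr(S)$ contains $\sigma'_\pi$ and is connected in $S$, so $\Tr(S)=\{\sigma'_\pi\}$. The $(r!)^k$ states $s_\pi$ therefore lie in distinct classes, which proves 1.

If $\mathcal A$ is a \{P,A\}-TPN, then by Theorem~\ref{th:pa} the sets $\suc(\{s_0\},[\omega])$, one for each commutation class of $\mathcal A$, form a convex-union abstraction. So 2 follows from 1.
\end{proof}

For $r=2$, the net has $4k+2$ transitions and at most $12k$ commutation classes. A \{P,A\}-TPN with so few commutation classes would have a convex-union abstraction with at most $12k$ classes. Yet every translation needs $2^k$. For $k=1$, we obtain the net of Theorem~\ref{th:fact}, with $2m+2$ transitions, and every translation needs $m!$ classes.

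Unlike Theorem~\ref{th:fact}, this lower bound does not rely on self-loops. Split each $t_f$ in two, using a new place $b_f$. The transition $t_f$ keeps its preset and its interval but only marks $b_f$. A new transition $t_f^+$, with interval $[0,0]$, takes the token of $b_f$ and marks $p_f$ and $q_f$. No time passes while $b_f$ is marked, so the watchdog still forces the dates $1,\dots,m$ in every run that fires $g$. The set of maximal firing sequences is then as in Proposition~\ref{pr:net}, with $t_ft_f^+$ in place of $t_f$ in $\sigma_\pi$, and with the $t_f^+$ also allowed before $z$. The proof of Theorem~\ref{th:main} gives the same bound $(r!)^k$. The new net has $3m+2$ transitions, no self-loop and at most $3k3^r$ commutation classes, since each index of the current block now has three stages instead of two.

\section{Conclusion}
We have measured how far the convexity result of \cite{BB10} extends. Dropping the contraction costs a factor $m$ in the worst case. Moving the intervals to transitions can cost the full factor $m!$, and costs $(n/m)^{\Theta(m)}$ for steps without self-loops when $3m\le n\le m^2$. A translation in the sense of Section~4 cannot recover the advantage in general. On the nets $N_{r,k}$, the best such translation followed by the best merging is within a factor $18$ of the plain CSCG.

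The reason is that the interleavings of the same transitions of a T-TPN can commit the net to different futures. By Theorem~\ref{th:pa} and Proposition~\ref{pr:conn}, a translation into a \{P,A\}-TPN can make these commitments only through different commutation classes, and the resulting state classes cannot be merged.

Theorem~\ref{th:main} does not cover translations that use open intervals, rely on the death of tokens or arcs, or preserve only the traces of finite runs. Nor does it cover analyses that add unreachable states or skip reachable ones, such as over-approximations and partial order reductions. In the worst case, a substantial gain for T-TPN has to come from outside the setting of this paper, for instance from one of these directions.

\end{document}
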